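# Long Steps Reduce the Drift of Local SGD Under Third-Order Smoothness and Hessian Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the global function is strongly convex with a Lipschitz Hessian, and that the clients have similar Hessians. The best known rates for Local SGD then contain two drift terms, of orders $R^{-2}$ and $R^{-4}$ in the number of rounds $R$. We improve both by changing only the learning rates. Our predetermined schedule alternates ordinary local rounds with rounds that consist of one long step. Beyond an explicit burn-in, and up to logarithms, it reduces the two terms to $R^{-6}$ and $R^{-10}$ for exact gradients. For stochastic gradients it gives a trade-off in which the drift terms shrink with the number of clients. Clients may be non-convex, and their gradients need to be similar only at the optimum. We also prove a lower bound for general schedules, which shows that the trade-off is optimal up to logarithms on ill-conditioned problems.

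## 1. Introduction

In Local SGD [12], several clients run SGD on their own data and periodically average their models. When the data are heterogeneous, the local models drift apart and their average is biased. This drift often determines how much communication is needed. We ask how far it can be reduced while keeping the update rule, the averaging and the stateless clients as they are.

**Related Work.** Yuan and Ma [15] and Glasgow et al. [5] used an $H$-Lipschitz Hessian to sharpen the rates for homogeneous data. Zindari, Luo and Stich [16, Theorem 1] combined it with Hessian similarity $\delta_h$ and a uniform bound $\bar\zeta$ on gradient dissimilarity. For a $\mu$-strongly convex global function, their $\delta_h$ and $H$ terms decay as $R^{-2/3}$ and $R^{-4/5}$. Patel et al. [9] improved the rate, up to logarithms, to

$$LB^2e^{-\mu KR/L}+\frac{\sigma^2}{\mu MKR}+\frac{\delta_h^2(\bar\zeta^2+\sigma^2/K)}{\mu^3R^2}+\frac{H^2(\bar\zeta^2+\sigma^2/K)^2}{\mu^5R^4}\tag{1}$$

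in the notation of Section 2. Later work replaced $\bar\zeta$ by heterogeneity at the optimum, for strongly convex [11] and convex [10] clients. None of these bounds decays faster than $R^{-2}$ in general, and the lower bounds in [5, 9, 10, 14] concern constant learning rates.

Drift can also be reduced by changing the algorithm. Control variates remove the dependence on gradient dissimilarity [6, 13]. Richardson–Romberg extrapolation combines two runs to cancel the leading bias at small learning rates [8]. Our subject is the unmodified method.

Long steps are known to accelerate gradient descent on a single machine [1, 2]. We use the ordering of Chebyshev steps due to Lebedev and Finogenov [7], which was studied further by Agarwal et al. [1]. Alternating long steps with short damping steps is an idea from the integration of stiff differential equations [3, 4].

**Our contribution.** We show that long steps improve the exponents of both drift terms in (1), on non-quadratic problems and with non-convex clients. We use only gradient similarity at the optimum, an extension left open in [16]. We then prove that the resulting trade-off between noise and drift is sharp. In particular, the improvement is impossible if the learning rate is constant within each round.

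## 2. Setting

There are $M$ clients with differentiable objectives $f_m:\mathbb R^d\to\mathbb R$, and we minimize $f=\frac1M\sum_m f_m$. The minimizer is $\mathbf x^\star$, and all clients start at $\mathbf x_0$ with $\|\mathbf x_0-\mathbf x^\star\|\le B$. Local SGD runs $R$ rounds of $K$ steps, so $T=KR$. With stochastic gradients $g_t^m$ and deterministic learning rates $\eta_t\ge0$, the update is

$$\mathbf x_{t+1}^m=\begin{cases}\mathbf x_t^m-\eta_tg_t^m,&K\nmid t+1,\\[2pt] \frac1M\sum_{m'}\big(\mathbf x_t^{m'}-\eta_tg_t^{m'}\big),&K\mid t+1.\end{cases}\tag{2}$$

We write $\bar{\mathbf x}_t=\frac1M\sum_m\mathbf x_t^m$ and return $\bar{\mathbf x}_T$. Matrix norms are operator norms.

**Assumption 1 (Smoothness and Strong Convexity)** *The global function is twice differentiable, and $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$.*

**Assumption 2 (Lipschitz Hessian)** *For all $\mathbf x,\mathbf y$, $\|\nabla^2f(\mathbf x)-\nabla^2f(\mathbf y)\|\le H\|\mathbf x-\mathbf y\|$.*

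As in [16], convexity and third-order smoothness are required of the global function only.

**Assumption 3 (Bounded Noise Variance)** *Given the past, the vectors $\xi_t^m=g_t^m-\nabla f_m(\mathbf x_t^m)$ are independent across clients, have mean zero, and satisfy $\mathbb E\|\xi_t^m\|^2\le\sigma^2$.*

The analyses in [5, 15] assume a fourth moment of the noise. We do not, and our guarantee holds in probability.

**Assumption 4 (Gradient Similarity at Optimum)** *We have $\frac1M\sum_m\|\nabla f_m(\mathbf x^\star)\|^2\le\zeta_\star^2$.*

**Assumption 5 (Hessian Similarity)** *Each difference $h_m=f_m-f$ has a $\delta_h$-Lipschitz gradient.*

Assumptions 2, 4 and 5 follow from their counterparts in [16], with $\zeta_\star\le\bar\zeta$.

## 3. Convergence Rates

Set $\nu^2=\zeta_\star^2+\sigma^2/K$ and

$$\Psi=\frac{\delta_h^2\nu^2}{\mu^3R^2},\qquad \Phi=\frac{H^2\nu^4}{\mu^5R^4},\qquad N=\frac{\sigma^2}{\mu MR}.$$

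Thus $\Psi$ and $\Phi$ are the drift terms of (1), with $\zeta_\star$ in place of $\bar\zeta$. Our rates are

$$\varepsilon_1=\frac{\sigma^2}{\mu MKR}+\Psi+\Phi,\qquad\qquad \varepsilon_n=nN+\frac{\Psi}{n^4}+\frac{\Phi}{n^6}\quad(n\ge2).\tag{3}$$

We assume $\varepsilon_1>0$, which can be arranged by enlarging the parameters. The notation $\tilde{\mathcal O}$ hides powers of

$$\ell=\log\Big(4KR+\frac{\mu^2B^2+\nu^2}{\mu\varepsilon_1}\Big).$$

Two informal observations motivate the schedule.

**Ordinary rounds:** A round whose learning rates sum to $\gamma$ displaces the average by a bias of about $\delta_h\nu\gamma^2+H\nu^2\gamma^3$. To make progress, all learning rates together must sum to about $1/\mu$. This forces $\gamma\approx1/(\mu R)$, and the accumulated bias costs $\Psi+\Phi$.

**Rounds with one step:** A single step from a common point, followed by averaging, is an unbiased gradient step on $f$ at any length. Such a step is unstable in directions of high curvature, but an ordinary round damps those directions. If the long steps have average length $n\gamma$, we can shrink $\gamma$ by a factor $n$. This divides $\Psi$ by $n^4$ and $\Phi$ by $n^6$.

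**The schedule:** All orders below are powers of two.

- A *local round of length $\gamma$* takes $K$ steps of size $\gamma/K$.
- A *pair* is a round with learning rates $\alpha,0,\dots,0$, followed by a local round of length $\gamma$.
- A *sweep of order $k$* consists of $k$ pairs with $\alpha_j=\gamma/(1-\cos\phi_j)$. To obtain the angles, start from the list $(\pi/2)$. Then replace every entry $\phi$ by the two entries $\phi/2,\ \pi-\phi/2$, and do this $\log_2k$ times.
- A *block of order $n$* consists of sweeps of orders $n/2,n/4,\dots,1$, followed by a *closing pair* with $\alpha=0$. It has $n$ pairs. For $n=1$ it is just the closing pair.

Let $J$ be the largest power of two with $J\le R/(8\ell)$, and let $\gamma_n=\ell/(\mu Jn)$. A *stage of order $n$* consists of $J/n$ blocks of order $n$ with $\gamma=\gamma_n$.

The *schedule of order $n$* starts with a warm-up of $4J$ local rounds of length $\gamma_1$. If $n=1$, it then runs the stage of order $1$. Otherwise it runs the stages of orders $2,4,\dots,n$. There are at most $2\ell$ stages, so at most $R$ rounds are used. Any remaining learning rates are zero.

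Our main result is the following.

**Theorem 1** *There is an absolute constant $C_0$ with the following property. Let Assumptions 1–5 hold, let $p\in(0,1)$, and let $n$ be a power of two such that*

$$R\ge C_0\ell^4\max\Big\{n,\frac{L}{\mu K},\frac{\delta_h^2}{\mu^2}\Big\},\qquad C_0\ell^{18}H^2(\varepsilon_1+n^4\varepsilon_n)\le p^2\mu^3.\tag{4}$$

*Then Local SGD with the schedule of order $n$ satisfies, with probability at least $1-p$,*

$$f(\bar{\mathbf x}_T)-f(\mathbf x^\star)\le C_0\,\ell^{12}\,\varepsilon_n/p^2.\tag{5}$$

For $n=1$ this gives the polynomial terms of (1) under $\zeta_\star$. Larger $n$ exchanges drift for noise, and optimizing over $n$ gives the next bound. We have not optimized the powers of $\ell$.

**Corollary 2 (Tuned order)** *Let Assumptions 1–5 hold. Suppose that $R\ge C_0\ell^4\max\{1,L/(\mu K),\delta_h^2/\mu^2\}$ and $3C_0\ell^{18}H^2\varepsilon_1\le p^2\mu^3$. For a suitable $n$, the error is $\tilde{\mathcal O}(\mathcal E/p^2)$ with probability at least $1-p$, where*

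$$\mathcal E=\frac{\sigma^2}{\mu MKR}+\min\big\{\Psi,N^{4/5}\Psi^{1/5}\big\}+\min\big\{\Phi,N^{6/7}\Phi^{1/7}\big\}+\frac{\delta_h^2\nu^2}{\mu^3R^6}+\frac{H^2\nu^4}{\mu^5R^{10}}.\tag{6}$$

*For $\sigma=0$ the method is deterministic, and taking $p=1/2$ gives*

$$f(\bar{\mathbf x}_T)-f(\mathbf x^\star)=\tilde{\mathcal O}\Big(\frac{\delta_h^2\zeta_\star^2}{\mu^3R^6}+\frac{H^2\zeta_\star^4}{\mu^5R^{10}}\Big).\tag{7}$$

The condition on $H$ asks that the ordinary rate $\varepsilon_1$ be below $\mu^3/H^2$, the level at which $f$ is close to its quadratic model. It is vacuous when $f$ is quadratic. The smoothness $L$ enters only through the requirement that $KR$ exceed $L/\mu$ by a polylogarithmic factor. Hence, with enough local steps, the bound holds for arbitrarily ill-conditioned problems.

We always have $\mathcal E\le2\varepsilon_1$, and the gain is polynomial once $N$ is polynomially smaller than $\Psi+\Phi$. This happens when there are many clients or little noise. It also happens for any $M$ if clients can use large minibatches. Indeed, grouping the $K$ samples of a round into $K'$ equal batches replaces $(K,\sigma^2)$ by $(K',\sigma^2K'/K)$. This leaves $\varepsilon_1,\Psi,\Phi$ unchanged and multiplies $N$ by $K'/K$.

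The next theorem shows that the trade-off in (3) is inherent.

**Theorem 3** *Let $M$ be even, $L\ge400\mu R^2$, $R\ge H\zeta_\star/\mu^2$ and $\sigma^2\le K\zeta_\star^2$. Fix any learning rates $\eta_0,\dots,\eta_{T-1}\in[0,1/(4\mu)]$. There is a two-dimensional problem satisfying Assumptions 1–5, with $\|\mathbf x_0-\mathbf x^\star\|=B$, on which the following hold with probability at least $1/2$. Here $c>0$ is an absolute constant.*

*(a) For every real $n$ with $1\le n\le R/(8\log 3T)$,*

$$f(\bar{\mathbf x}_T)-f(\mathbf x^\star)\ge c\min\Big\{\mu B^2,\ \frac{\sigma^2}{\mu MKR}+\min\Big\{nN,\ \frac\Psi{n^4}+\frac\Phi{n^6}\Big\}\Big\}.$$

*(b) If $K\ge2$ and the learning rate is constant within each round, then $f(\bar{\mathbf x}_T)-f(\mathbf x^\star)\ge c\min\{\mu B^2,\varepsilon_1\}$.*

To compare with (6), suppose that $R\ge8\log3T$ and that the last two terms of (6) sum to at most $\sigma^2/(\mu M)$. Then $(\Psi/N)^{1/5}$ and $(\Phi/N)^{1/7}$ are at most $R$, and those two terms are dominated by the two minima in (6). Taking these two values for $n$, clipped to the allowed range, gives the lower bound $\Omega(\min\{\mu B^2,\mathcal E/\log3T\})$. So (6) is the optimal rate in this regime, up to logarithms.

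## 4. Conclusion

The drift terms $R^{-2}$ and $R^{-4}$ are tight for learning rates that are constant within rounds, but Local SGD can do better. Long steps reduce them to as little as $R^{-6}$ and $R^{-10}$, at a cost in noise that we determined up to logarithms.

Our upper bound needs a burn-in and holds in probability. Our lower bound concerns the last iterate and learning rates of at most $1/(4\mu)$. It matches (6) only when $\sigma^2/(\mu M)$ is at least of the order of (7). Whether exactly noiseless gradients allow a still faster schedule remains open.

## References

[1] N. Agarwal, S. Goel, and C. Zhang. Acceleration via fractal learning rate schedules. *ICML*, 2021.

[2] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *Journal of the ACM*, 2025.

[3] K. Eriksson, C. Johnson, and A. Logg. Explicit time-stepping for stiff ODEs. *SIAM J. Sci. Comput.*, 25(4):1142–1157, 2003.

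[4] C. W. Gear and I. G. Kevrekidis. Projective methods for stiff differential equations: Problems with gaps in their eigenvalue spectrum. *SIAM J. Sci. Comput.*, 24(4):1091–1106, 2003.

[5] M. Glasgow, H. Yuan, and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*, 2022.

[6] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. U. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

[7] V. I. Lebedev and S. A. Finogenov. Solution of the problem of parameter ordering in Chebyshev iteration methods. *USSR Comput. Math. Math. Phys.*, 13(1):21–41, 1973.

[8] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, and E. Moulines. Refined analysis of constant step size federated averaging and federated Richardson–Romberg extrapolation. *AISTATS*, 2025.

[9] K. K. Patel, M. Glasgow, A. Zindari, L. Wang, S. U. Stich, Z. Cheng, N. Joshi, and N. Srebro. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. *COLT*, 2024.

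[10] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

[11] K. K. Patel, A. Zindari, S. U. Stich, and L. Wang. Revisiting consensus error: A fine-grained analysis of local SGD under second-order data heterogeneity. *NeurIPS*, 2025.

[12] S. U. Stich. Local SGD converges fast and communicates little. *ICLR*, 2019.

[13] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

[14] B. Woodworth, K. K. Patel, and N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. *NeurIPS*, 2020.

[15] H. Yuan and T. Ma. Federated accelerated stochastic gradient descent. *NeurIPS*, 2020.

[16] A. Zindari, R. Luo, and S. U. Stich. On the convergence of local SGD under third-order smoothness and Hessian similarity. *OPT 2023: Optimization for Machine Learning*, 2023.

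## Appendix A. Proofs

Table 1: Notation for the proofs.

| Symbol | Meaning |
|---|---|
| error of $\mathbf x$ | The vector $\mathbf x-\mathbf x^\star$. |
| $A$ | The Hessian $\nabla^2f(\mathbf x^\star)$. |
| $r(\mathbf e)$ | $\nabla f(\mathbf x^\star+\mathbf e)-A\mathbf e$, of norm at most $\frac H2\lVert\mathbf e\rVert^2$. |
| $\operatorname{avg}$, $\bar\xi_t$ | The average over clients, and $\operatorname{avg}\xi_t^m$. |
| $F(\lambda)$ | $(1-\gamma\lambda/K)^K$, which lies in $[0,e^{-\gamma\lambda}]$ when $0\le\gamma\lambda\le K$. |
| $\omega=\omega(\gamma)$ | $\delta_h\nu\gamma+H\nu^2\gamma^2$. |
| $\mathcal T_q$ | The Chebyshev polynomial of the first kind of degree $q$. |
| $C,c$ | Positive absolute constants that may change between occurrences. |

We begin with three lemmas. The first bounds heterogeneity along the trajectory, in the spirit of [10, 11]. It splits the averaged gradient into a $\delta_h$ part and an $H$ part as in [16].

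**Lemma 4 (One local round)** *Let $\gamma L\le K$ and $\gamma\delta_h\le1$. Consider a local round of length $\gamma$ that starts with a fixed error $\mathbf u$ and ends with error $\mathbf u^+$. Let $\mathbf y_t$ be gradient descent on $f$ from the same point with step $\eta=\gamma/K$. Put $g=\nu+\delta_h\|\mathbf u\|$ and $D=4\gamma g$.*

*(a) Throughout the round, $\operatorname{avg}\mathbb E\|\mathbf x_t^m-\mathbf y_t\|^2\le D^2$.*

*(b) $\mathbb E\|\mathbf u^+\|^2\le e^{-2\gamma\mu}\|\mathbf u\|^2+74\gamma^2g^2$.*

*(c) We have $\mathbf u^+=F(A)\mathbf u+\mathbf z'+\mathbf w'$, where $\mathbb E\mathbf z'=0$ and*

$$\mathbb E\|(I+\gamma A)\mathbf z'\|^2\le\frac{C\gamma^2\sigma^2}{M},\qquad \mathbb E\|(I+\gamma A)^{1/2}\mathbf z'\|^2\le\frac{C\ell\gamma^2\sigma^2}{MK},$$

$$\mathbb E\|(I+\gamma A)\mathbf w'\|\le C\ell\gamma\big(\omega+\gamma\delta_h^2\|\mathbf u\|+H\|\mathbf u\|^2\big).$$

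**Proof** Index the round by $t=0,\dots,K$, with $\mathbf x_K^m$ taken before averaging. The map $G(\mathbf x)=\mathbf x-\eta\nabla f(\mathbf x)$ is $(1-\eta\mu)$-Lipschitz and fixes $\mathbf x^\star$. Hence $\|\mathbf y_t-\mathbf x^\star\|\le\|\mathbf u\|$. The client update is

$$\mathbf x_{t+1}^m=G(\mathbf x_t^m)-\eta\nabla h_m(\mathbf x_t^m)-\eta\xi_t^m.$$

(a) Let $d_t^2=\operatorname{avg}\mathbb E\|\mathbf x_t^m-\mathbf y_t\|^2$ and $g_0=\zeta_\star+\delta_h\|\mathbf u\|$. Assumptions 4 and 5 give

$$\big(\operatorname{avg}\mathbb E\|\nabla h_m(\mathbf x_t^m)\|^2\big)^{1/2}\le g_0+\delta_hd_t.\tag{8}$$

Thus $d_{t+1}^2\le((1+\eta\delta_h)d_t+\eta g_0)^2+\eta^2\sigma^2$. By induction,

$$d_t\le(1+\eta\delta_h)^t\big(t\eta g_0+\sqrt t\,\eta\sigma\big)\le e\sqrt2\,\gamma g\le D.$$

(b) The right side of (8) is at most $5g$. Since $\operatorname{avg}\nabla h_m=0$ at every point,

$$\begin{aligned}\operatorname{avg}\langle G(\mathbf x_t^m)-\mathbf x^\star,\nabla h_m(\mathbf x_t^m)\rangle={}&\operatorname{avg}\langle G(\mathbf x_t^m)-G(\mathbf y_t),\nabla h_m(\mathbf x_t^m)\rangle\\&+\big\langle G(\mathbf y_t)-\mathbf x^\star,\operatorname{avg}[\nabla h_m(\mathbf x_t^m)-\nabla h_m(\mathbf y_t)]\big\rangle.\end{aligned}$$

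The expectation has absolute value at most $5gD+\|\mathbf u\|\delta_hD\le24\gamma g^2$. So $\Delta_t=\operatorname{avg}\mathbb E\|\mathbf x_t^m-\mathbf x^\star\|^2$ satisfies

$$\Delta_{t+1}\le(1-\eta\mu)^2\Delta_t+48\eta\gamma g^2+25\eta^2g^2+\eta^2\sigma^2.$$

Iterate $K$ times and use $\mathbb E\|\mathbf u^+\|^2\le\Delta_K$.

(c) We have $\bar{\mathbf x}_{t+1}-\mathbf x^\star=(I-\eta A)(\bar{\mathbf x}_t-\mathbf x^\star)-\eta\bar\xi_t-\eta\beta_t$, where

$$\beta_t=\operatorname{avg}r(\mathbf x_t^m-\mathbf x^\star)+\operatorname{avg}[\nabla h_m(\mathbf x_t^m)-\nabla h_m(\mathbf y_t)].$$

By (a) and $\gamma\delta_h\le1$,

$$\mathbb E\|\beta_t\|\le\tfrac H2(\|\mathbf u\|+D)^2+\delta_hD\le C\big(\omega+\gamma\delta_h^2\|\mathbf u\|+H\|\mathbf u\|^2\big).$$

Take $\mathbf z'=-\eta\sum_{i=0}^{K-1}(I-\eta A)^i\bar\xi_{K-1-i}$, and define $\mathbf w'$ in the same way with $\beta$ in place of $\bar\xi$. Since $y(1-y)^i\le1/(i+1)$ on $[0,1]$,

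$$(1+\gamma\lambda)(1-\eta\lambda)^i\le\frac{2K}{i+1}\qquad(0\le\lambda\le L,\ 0\le i<K).$$

The bound on $\mathbf w'$ follows from the triangle inequality and $\sum_{i<K}1/(i+1)\le\ell$. The $\bar\xi_t$ are martingale differences with variance at most $\sigma^2/M$. So the two second moments of $\mathbf z'$ are at most $\frac{\eta^2\sigma^2}M\sum_i\frac{4K^2}{(i+1)^2}$ and $\frac{\eta^2\sigma^2}M\sum_i\frac{2K}{i+1}$, respectively. ■

Parts (a) and (b) of the next lemma are damped versions of the suffix and prefix bounds of [1, 7], whose binary tree we use. The decay in $j-i$ in part (c) is what controls the nonlinear terms.

**Lemma 5 (Sweeps and blocks)** *Let $\gamma L\le K$, $\lambda\in[0,L]$ and $x=\gamma\lambda$. For a sweep of order $k$, put $\Pi_{i,j}(\lambda)=\prod_{l=i+1}^j\big[(1-\alpha_l\lambda)F(\lambda)\big]$. For $0\le i<j\le k$:*

*(a) $|\Pi_{i,k}(\lambda)|\le1$, and $\sum_l\alpha_l=\gamma k^2$.*

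*(b) $\alpha_j|\Pi_{i,j-1}(\lambda)|\le2\gamma k^2$.*

*(c) $(1+\alpha_j\lambda)|\Pi_{i,j-1}(\lambda)|\le16k^2(1+x)/(j-i)$.*

*(d) The product $P_n(\lambda)$ of the factors $(1-\alpha\lambda)F(\lambda)$ over a block of order $n$ satisfies $P_n(\lambda)^2\le(1+n^2x/3)^{-1}$.*

**Proof** We have $|\mathcal T_q(1-x)|\le e^{qx/2}$ for all $x\ge0$. This is clear for $x\le2$. For $x>2$, use $|\mathcal T_q(1-x)|\le(2x-2)^q$ and $2x-2\le e^{x/2}$.

Build a binary tree with root $(k,\pi/2)$, in which $(2q,\phi)$ has left child $(q,\phi/2)$ and right child $(q,\pi-\phi/2)$. To the node $(q,\phi)$ attach

$$Q=e^{-qx/2}\,\frac{\mathcal T_q(1-x)-\cos\phi}{1-\cos\phi},\qquad \Omega=\Big(\frac{\pi q}{\phi}\Big)^2,\qquad\Omega'=\max\{1,\Omega x\}.$$

Since $\mathcal T_{2q}=2\mathcal T_q^2-1$, the value of $Q$ at a node is the product of its values at the two children. Leaf $j$ has $Q=e^{-x/2}(1-\alpha_j\lambda)$. In particular $\prod_l(1-\alpha_l\lambda)=\mathcal T_k(1-x)$, and differentiating at $0$ gives $\sum_l\alpha_l=\gamma k^2$.

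At every node, $|Q|\le(1+|\cos\phi|)/(1-\cos\phi)$. This bound equals $1$ at the root and at right children, where $\phi\ge\pi/2$. A proper suffix of the leaves of any subtree is a disjoint union of subtrees rooted at right children. Its product of $Q$'s therefore has modulus at most $1$. As $0\le F\le e^{-x}$, this proves (a).

A left child $(q,\phi)$ has $\phi\le\pi/2$. Since $\sin y/y$ decreases on $(0,\pi/2]$,

$$|Q_{\rm left}|\le\cot^2(\phi/2)\le\Big(\frac{\pi-\phi}\phi\Big)^2=\frac{\Omega_{\rm left}}{\Omega_{\rm right}}.$$

We also have $|Q|\le\Omega'$ at every node. For $x\le2$, this follows from $0\le1-\mathcal T_q(1-x)\le q^2x$ and $1-\cos\phi\ge2\phi^2/\pi^2$. For $x>2$, it follows from $|Q|\le2/(1-\cos\phi)\le\Omega$. Consequently both weights $w\in\{\Omega,\Omega'\}$ satisfy

$$w_{\rm right}\le w_{\rm left}=w_{\rm parent},\qquad|Q_{\rm left}|\,w_{\rm right}\le w_{\rm parent}.\tag{9}$$

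Let $\hat Q$ be the product of $Q$ over leaves $i+1,\dots,j-1$. We claim that $|\hat Q|\,w_{\text{leaf }j}\le w_{\rm root}$. For $i=0$, apply (9) along the path from the root to leaf $j$. For $i\ge1$, split the product at the lowest common ancestor of leaves $i$ and $j$. The part under its left child is a proper suffix, so it has modulus at most $1$. For the rest, apply (9) along the path from its right child to leaf $j$.

Now $\Omega_{\rm root}=4k^2$ and $\alpha_j\le\gamma\Omega_{\text{leaf }j}/2$. Also $|\Pi_{i,j-1}|\le e^{-(j-i-1)x/2}|\hat Q|$. Taking $w=\Omega$ gives (b). Taking $w=\Omega'$ gives

$$(1+\alpha_j\lambda)|\Pi_{i,j-1}|\le2\max\{1,4k^2x\}\,e^{-(j-i-1)x/2}.$$

This implies (c), because $j-i\le k$, and $xe^{-(j-i-1)x/2}\le2/(j-i)$ when $j-i\ge2$.

For (d), write $P_n^2=F^{2n}U_n$, where $U_n=\prod_{k=1,2,4,\dots,n/2}\mathcal T_k(1-x)^2$. If $x\ge1$, then $P_n^2\le e^{-nx}\le(1+n^2x^2/2)^{-1}$, which suffices. If $0<x<1$, put $1-x=\cos y$. Then $\sin^2y\ge x$ and $U_n=\sin^2(ny)/(n\sin y)^2$, so

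$$U_{2n}=U_n(1-n^2U_n\sin^2y)\le\frac{U_n}{1+n^2xU_n}.$$

Induction gives $U_n\le(1+(n^2-1)x/3)^{-1}$. Multiplying by $F^{2n}\le(1+x)^{-1}$ proves (d). ■

**Lemma 6 (A potential)** *Let $|\cdot|$ be a norm induced by an inner product, let $\rho>0$, and put $V(\mathbf e)=\sqrt{|\mathbf e|^2+\rho^2}$. Let $\mathbf e,\mathbf v$ be fixed with $|\mathbf v|\le(1-s)|\mathbf e|$ and $0<s\le1/2$. If $\mathbb E\mathbf z=0$ and $\mathbb E|\mathbf z|^2\le\kappa s\rho^2$, then for any random $\mathbf w$,*

$$\mathbb EV(\mathbf v+\mathbf z+\mathbf w)\le(1-s)V(\mathbf e)+(\kappa+2)s\rho+\mathbb E|\mathbf w|.$$

**Proof** The function $V$ is $1$-Lipschitz, which accounts for $\mathbf w$. By Jensen's inequality,

$$\mathbb EV(\mathbf v+\mathbf z)\le\sqrt{(1-s)^2V(\mathbf e)^2+(\kappa+2)s\rho^2}.$$

Now use $\sqrt{y^2+y'}\le y+y'/(2y)$ with $y=(1-s)V(\mathbf e)\ge\rho/2$. ■

### A.1. Proof of Theorem 1

**Proof** Put $\sigma_1=\sigma/\sqrt K$, and $\sigma_k=\sigma$ for $k\ge2$. For each power of two $k\le n$, define a target radius and a safety radius by

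$$\rho_k=\ell\Big(\frac{\omega(\gamma_k)}{\mu k}+k\sigma_k\sqrt{\frac{\gamma_k}{\mu M}}\Big),\qquad a_k=\frac{C_2\ell^2\rho_k}{p}.$$

We fix a small constant $c_1$, then a large $C_2\ge1$, and finally a large $C_0$. The constants $C$ below depend on none of these.

Since $1/(\mu Rk)\le\gamma_k\le16\ell^2/(\mu Rk)$ and $\gamma_k=2\gamma_{2k}$,

$$\varepsilon_k\le\mu\rho_k^2\le C\ell^{10}\varepsilon_k,\qquad\rho_k\le8\rho_{2k}.\tag{10}$$

Also $k^4\varepsilon_k\le\varepsilon_1+n^4\varepsilon_n$. So for $C_0$ large, (4) gives

$$\gamma_kL\le K,\qquad\mu k^2\gamma_k\le\tfrac14,\qquad\gamma_k\delta_h^2\le\frac{c_1\mu}{\ell^2},\qquad Hk^2a_k\le\frac{c_1\mu}{\ell^2},\qquad e^{-\ell/16}\le\tfrac1{16}.\tag{11}$$

In particular $\gamma_k\delta_h\le1$ and $n\le J$.

In a stage with local rounds of length $\gamma$, we use the norm $|\mathbf v|_*=\|(I+\gamma A)^\theta\mathbf v\|$. Here $\theta=1/2$ if $n=1$, and $\theta=1$ otherwise. Polynomials in $A$ have the same operator norm for $|\cdot|_*$ as for $\|\cdot\|$. Moreover,

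$$\|\mathbf v\|\le|\mathbf v|_*,\qquad|F(A)\mathbf v|_*\le\|\mathbf v\|,\qquad\|A^{1/2}\mathbf v\|\le\gamma^{-1/2}|\mathbf v|_*.\tag{12}$$

**Step 1: the warm-up.** Here $\gamma=\gamma_1$, $\eta=\gamma/K$ and $\rho=\rho_1$. Lemma 4(b) and (11) give

$$\mathbb E\|\mathbf u^+\|^2\le(1-\gamma\mu/2)\|\mathbf u\|^2+148\gamma^2\nu^2.$$

We have $\gamma\mu J=\ell$ and $e^{-\ell}(B^2+\nu^2/\mu^2)\le\varepsilon_1/\mu\le\rho^2$. Hence every round in the second half of the warm-up starts with

$$\mathbb E\|\mathbf u\|^2\le\rho^2+296\gamma\nu^2/\mu.\tag{13}$$

In these rounds, $\mathbb ED^2\le C\gamma^2(\nu^2+\delta_h^2\rho^2)$. Write $\bar{\mathbf x}_{t+1}=G(\bar{\mathbf x}_t)-\eta\bar\xi_t-\eta\beta_t'$, where

$$\beta_t'=\operatorname{avg}\big[\nabla f(\mathbf x_t^m)-\nabla f(\bar{\mathbf x}_t)-\nabla^2f(\bar{\mathbf x}_t)(\mathbf x_t^m-\bar{\mathbf x}_t)\big]+\operatorname{avg}\big[\nabla h_m(\mathbf x_t^m)-\nabla h_m(\mathbf y_t)\big].$$

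The mean minimizes the average squared distance. So Lemma 4(a) and (11) give

$$\mathbb E\|\beta_t'\|\le\mathbb E\big[\tfrac H2D^2+\delta_hD\big]\le C(\omega+\gamma\delta_h^2\rho+H\rho^2)\le C\mu\rho.$$

Also $\eta^2\sigma^2/M\le\eta\mu\rho^2$. Apply Lemma 6 in the Euclidean norm with $s=\eta\mu$. For $V_t=V(\bar{\mathbf x}_t-\mathbf x^\star)$, it gives

$$\mathbb EV_{t+1}\le(1-\eta\mu)\mathbb EV_t+C\eta\mu\rho.$$

By (13), the second half starts with $\mathbb EV_t\le C(\rho+\nu/\mu)$. Its last round starts at least $J$ rounds later, and so has $\mathbb E\|\mathbf u\|\le Ce^{-\ell}\nu/\mu+C\rho\le C\rho$.

Apply Lemma 4(c) to this last round. By (11) and (13),

$$\mathbb E\|(I+\gamma A)\mathbf w'\|\le C\ell\gamma\big(\omega+\gamma\delta_h^2\rho+H\rho^2+H\gamma\nu^2/\mu\big)\le C\rho.$$

The noise $\mathbb E\|(I+\gamma A)^\theta\mathbf z'\|$ is at most $C\rho_1$ if $n=1$, and at most $C\rho_2$ otherwise. Decreasing $\gamma$ decreases $|\cdot|_*$. By (10) and (12), the first stage therefore starts with $\mathbb E|\mathbf e|_*$ at most $C$ times its target radius.

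**Step 2: a truncated sequence.** In Steps 2–4, $n$ denotes the order of the current stage. Write $\gamma,\rho,a$ for its parameters, and put $s=\mu n^2\gamma\le1/4$. The stage has $\ell/s$ blocks, and the definition of $\rho$ gives

$$\ell\gamma\omega\le s\rho/n,\qquad\ell n^2\gamma\sigma_n/\sqrt M\le\sqrt s\,\rho.\tag{14}$$

If a pair starts with error $\mathbf e$, its long step produces $\mathbf u=(I-\alpha A)\mathbf e-\alpha r(\mathbf e)-\alpha\bar\xi$. By Lemma 4(c), the pair ends with error

$$\mathbf e^+=(I-\alpha A)F(A)\mathbf e+\mathbf z+\mathbf w,\tag{15}$$

where $\mathbf z=\mathbf z'-\alpha F(A)\bar\xi$ and $\mathbf w=\mathbf w'-\alpha F(A)r(\mathbf e)$. Recall that $\alpha=0$ when $n=1$. Conditionally on the history at the start of the pair,

$$\mathbb E\mathbf z=0,\qquad(\mathbb E|\mathbf z|_*^2)^{1/2}\le C\ell(\alpha+\gamma)\sigma_n/\sqrt M.\tag{16}$$

Define the *load* of a pair as the $*$-norm of the error at the start of its block, plus the sum of $|\mathbf z|_*+|\mathbf w|_*$ over the earlier pairs of that block. Set $\chi=1$ for a pair if it and all earlier pairs have load at most $3a$, each with the radius of its own stage. Otherwise set $\chi=0$. The value of $\chi$ is known when the pair starts.

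Define $\tilde{\mathbf e}$ by the recursion (15), started at the end of the warm-up, with the same $\mathbf z$ and with $\chi\mathbf w$ in place of $\mathbf w$. If a pair has $\chi=1$, then $\tilde{\mathbf e}$ and $\mathbf e$ agree until the end of that pair.

**Step 3: one sweep.** Condition on the history at the start of a sweep of order $k$. The closing pair is treated as the case $k=1$, $\alpha_1=0$. Let $\mathbf e_j$ be the error after $j$ pairs of the sweep, and put

$$X=\sum_j\chi_j|\mathbf w_j|_*,\qquad Y=\sum_j|\mathbf z_j|_*.$$

We claim that

$$(\mathbb EY^2)^{1/2}\le C\frac kn\sqrt s\,\rho,\qquad\mathbb EX\le C\frac kn\,s\,\big(\rho+c_1|\tilde{\mathbf e}_0|_*\big).\tag{17}$$

The first bound follows from (14), (16) and $\sum_j(\alpha_j+\gamma)\le2\gamma k^2$.

For the second, put $\mathbf s_0=\tilde{\mathbf e}_0$ and $\mathbf s_i=\mathbf z_i+\chi_i\mathbf w_i$. Suppose that $\chi_j=1$. Then $\mathbf e_{j-1}=\sum_{i<j}\Pi_{i,j-1}(A)\mathbf s_i$. By Lemma 5(a), $|\mathbf s_0|_*$ is at most the load of the first pair of the sweep. Hence $\sum_{i<j}|\mathbf s_i|_*\le3a$, and Lemma 5(b,c) gives

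$$\alpha_j\|\mathbf e_{j-1}\|\le6\gamma k^2a,\qquad v_j:=\|(I+\alpha_jA)\mathbf e_{j-1}\|\le16k^2\sum_{i<j}\frac{|\mathbf s_i|_*}{j-i}\le48k^2a.\tag{18}$$

For a closing pair, (18) is immediate. This covers the case $\theta=1/2$.

Put $\tau_j=\alpha_j\sigma/\sqrt M$. By (14), $\sum_j\tau_j\le\rho\le a$. From (11), (18) and $\|\mathbf e_{j-1}\|\le v_j$, we obtain

$$\alpha_j\|r(\mathbf e_{j-1})\|\le\frac{3c_1\gamma\mu}{\ell^2}v_j\le v_j,\qquad H(v_j+\tau_j)\le\frac{49c_1\mu}{\ell^2}.$$

Let $\mathbb E_j$ condition on the history at the start of pair $j$. Since $\|(I-\alpha_jA)\mathbf e_{j-1}\|\le v_j$, we have $\mathbb E_j\|\mathbf u_j\|^2\le4v_j^2+\tau_j^2$. Lemma 4(c), (11) and (12) now give, on the event $\chi_j=1$,

$$\begin{aligned}\mathbb E_j|\mathbf w_j|_*&\le\alpha_j\|r(\mathbf e_{j-1})\|+C\ell\gamma\big(\omega+\gamma\delta_h^2(v_j+\tau_j)+H(v_j+\tau_j)^2\big)\\&\le C\ell\gamma\omega+\frac{Cc_1\gamma\mu}{\ell}(v_j+\tau_j).\end{aligned}$$

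In particular $\mathbb EX$ is finite. Summing the harmonic series in (18) gives $\sum_j\chi_jv_j\le16k^2\ell(|\tilde{\mathbf e}_0|_*+X+Y)$. With (14), this yields

$$\mathbb EX\le C\frac kns\rho+Cc_1\frac{k^2}{n^2}s\,\big(|\tilde{\mathbf e}_0|_*+\mathbb EX+\mathbb EY+\rho\big).$$

For small $c_1$, the term $\mathbb EX$ on the right can be absorbed. This proves (17).

**Step 4: blocks and stages.** Let $\tilde{\mathbf e}^{(b)}$ be the truncated error after $b$ blocks of the stage. Let $X_b,Y_b$ be the sums of $X,Y$ over the next block, and let $\mathbb E_b$ condition on the history at its start.

The ratios $k/n$ in a block, including the closing pair, sum to $1$. By Lemma 5(a), each of its sweeps starts with $*$-norm at most $|\tilde{\mathbf e}^{(b)}|_*+X_b+Y_b$. Summing (17) and absorbing once more gives

$$\mathbb E_bY_b^2\le Cs\rho^2,\qquad\mathbb E_bX_b\le Cs\big(\rho+c_1|\tilde{\mathbf e}^{(b)}|_*\big).\tag{19}$$

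Unrolling the block and using Lemma 5(a),

$$\tilde{\mathbf e}^{(b+1)}=P_n(A)\tilde{\mathbf e}^{(b)}+\hat{\mathbf z}_b+\hat{\mathbf w}_b,\qquad\mathbb E_b\hat{\mathbf z}_b=0,\quad|\hat{\mathbf z}_b|_*\le Y_b,\quad|\hat{\mathbf w}_b|_*\le X_b.\tag{20}$$

By Lemma 5(d), $\|P_n(A)\|\le(1+s/3)^{-1/2}\le1-s/8$. Put $V_b=(|\tilde{\mathbf e}^{(b)}|_*^2+\rho^2)^{1/2}$. For small $c_1$, Lemma 6 and (19) give an absolute constant $C_1$ with

$$\mathbb E_bV_{b+1}\le(1-s/16)V_b+C_1s\rho.\tag{21}$$

Suppose that a stage starts with $\mathbb E|\tilde{\mathbf e}|_*\le C'\rho$. By (11) and (21), it ends with $\mathbb E|\tilde{\mathbf e}|_*\le((C'+1)/16+16C_1)\rho$. The next stage has a smaller norm and a target radius of at least $\rho/8$. So it satisfies the same starting bound, provided $C'\ge256C_1+1$. By Step 1 and induction, every stage satisfies

$$\mathbb EV_b\le C\rho,\qquad\mathbb EX_b\le Cs\rho,\qquad\mathbb EY_b^2\le Cs\rho^2.\tag{22}$$

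By (21), $V_b+C_1s\rho(\ell/s-b)$ is a nonnegative supermartingale. The maximal inequality gives $\Pr(\max_bV_b>a)\le C\ell\rho/a$. By (22), Markov's inequality and a union bound over the $\ell/s$ blocks, the probability that some $X_b$ or $Y_b$ exceeds $a$ is also at most $C\ell\rho/a$.

There are at most $2\ell$ stages, and $\rho/a=p/(C_2\ell^2)$. So for $C_2$ large, with probability at least $1-p/2$, all of $V_b,X_b,Y_b$ are at most $a$ in all stages. On this event there is no first pair with $\chi=0$, since its load would be at most $V_b+X_b+Y_b\le3a$. Hence, on this event,

$$\bar{\mathbf x}_T-\mathbf x^\star=\tilde{\mathbf e}_{\rm end}\qquad\text{and}\qquad H\|\tilde{\mathbf e}_{\rm end}\|\le Ha\le\mu.\tag{23}$$

**Step 5: the function value.** Consider the last stage. Lemma 5(d) and Bernoulli's inequality give, for integers $q\ge1$,

$$\|A^{1/2}P_k(A)^q\|\le\sqrt{\frac3{qk^2\gamma}}=\frac nk\sqrt{\frac{3\mu}{qs}}.\tag{24}$$

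With $\bar b=\ell/s$, unrolling (20) gives

$$\tilde{\mathbf e}_{\rm end}=P_n(A)^{\bar b}\tilde{\mathbf e}^{(0)}+\sum_{q=0}^{\bar b-1}P_n(A)^q\big(\hat{\mathbf z}_{\bar b-1-q}+\hat{\mathbf w}_{\bar b-1-q}\big).$$

We bound the contributions to $\mathbb E\|A^{1/2}\tilde{\mathbf e}_{\rm end}\|$ using (22) and (24).

- The initial term contributes at most $C\sqrt\mu\,\rho$.
- The terms $\hat{\mathbf w}$ with $q\ge1$ contribute at most $\sum_qC\sqrt{\mu/(qs)}\,s\rho\le C\sqrt{\mu\ell}\,\rho$.
- The terms $\hat{\mathbf z}$ with $q\ge1$ are orthogonal in $L^2$. They contribute at most $(\sum_qC\mu\rho^2/q)^{1/2}\le C\sqrt{\mu\ell}\,\rho$.
- For $q=0$, split the last block into its sweeps. The pairs after a sweep of order $k$ form a block of order $k$. By Lemma 5(a), (17) and (24), this sweep contributes at most $\frac nk\sqrt{3\mu/s}\;\mathbb E(X+Y)\le C\sqrt\mu\,\rho$. The closing pair obeys the same bound by (12), since $\gamma^{-1/2}=n\sqrt{\mu/s}$. There are at most $2\ell+1$ such contributions.

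Thus $\mathbb E\|A^{1/2}\tilde{\mathbf e}_{\rm end}\|\le C\ell\sqrt\mu\,\rho_n$. On the event (23), Taylor's theorem gives

$$f(\bar{\mathbf x}_T)-f(\mathbf x^\star)\le\tfrac12\|A^{1/2}\tilde{\mathbf e}_{\rm end}\|^2+\tfrac H6\|\tilde{\mathbf e}_{\rm end}\|^3\le\|A^{1/2}\tilde{\mathbf e}_{\rm end}\|^2.$$

By Markov's inequality, the right side is at most $C\ell^2\mu\rho_n^2/p^2$, except with probability $p/2$. Now (10) gives (5). ■

### A.2. Proof of Corollary 2

**Proof** Let $n$ be the largest power of two such that $n\le R/(C_0\ell^4)$ and either $n=1$ or $nN\le\Psi/n^4+\Phi/n^6$. Then $n^4\varepsilon_n\le2\varepsilon_1$, so (4) holds. Moreover,

$$\varepsilon_n\le\frac{\sigma^2}{\mu MKR}+\frac{2\Psi}{n^4}+\frac{2\Phi}{n^6}.$$

If $2n>R/(C_0\ell^4)$, the last two terms are $\tilde{\mathcal O}(\Psi/R^4+\Phi/R^6)$. Otherwise, maximality implies that $2nN$ exceeds both $\Psi/(2n)^4$ and $\Phi/(2n)^6$. Weighted geometric means then give

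$$\Psi/(2n)^4\le N^{4/5}\Psi^{1/5},\qquad\Phi/(2n)^6\le N^{6/7}\Phi^{1/7}.$$

Also $\Psi/n^4\le\Psi$ and $\Phi/n^6\le\Phi$. In both cases $\varepsilon_n=\tilde{\mathcal O}(\mathcal E)$. ■

### A.3. Proof of Theorem 3

**Proof** One coordinate of the problem records the drift, and the other records the noise. We show that a schedule with little noise must accumulate much drift.

Let $h(0)=0$ and $h'(x)=\max\{-\mu,\min\{Hx,\mu\}\}$. Then $h$ is even and convex, and $h(x)=Hx^2/2$ when $H|x|\le\mu$. Define $g$ by $g(0)=0$ and $g'(x)=2\mu x-h(x)$. Its second derivative lies in $[\mu,3\mu]$ and is $H$-Lipschitz.

Give half of the clients the sign $s_m=1$, and the others $s_m=-1$. For $\lambda\in[\mu,L]$ chosen below, let

$$f_m(x,y)=g(x)-s_m\Big(\frac{\delta_h}2x^2+\zeta_\star x\Big)+\frac\lambda2y^2.$$

Start at $(B,0)$, and add independent $\mathcal N(0,\sigma^2)$ noise to the second coordinate of each gradient. Assumptions 1–5 hold with $\mathbf x^\star=0$, and $f(x,y)-f(0)\ge\mu x^2/2+\lambda y^2/2$. We repeatedly use $1-u\ge e^{-2u}$ on $[0,3/4]$.

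**Step 1: a final window.** The first coordinate of client $m$ has the form $\bar x_t+s_md_t$, and averaging resets $d_t$ to $0$. Since $h$ is even and convex, $h(\bar x+d)+h(\bar x-d)\ge2h(d)$. By induction $\bar x_t,d_t\ge0$, and

$$\bar x_{t+1}\ge(1-2\mu\eta_t)\bar x_t+\eta_t\big(\delta_hd_t+h(d_t)\big),\qquad d_{t+1}\ge(1-3\mu\eta_t)d_t+\eta_t\zeta_\star,\tag{25}$$

where $d_{t+1}$ is taken before any reset. If $\sum_t\eta_t\le2/\mu$, then $\bar x_T\ge e^{-8}B$ and both claims follow.

Otherwise, put $S_t=\sum_{i>t}\eta_i$. The intervals $[S_t,S_t+\eta_t]$ cover $[3/(4\mu),3/(2\mu)]$, and each has length at most $1/(4\mu)$. So there is an index $t_0$ with

$$\eta_{t_0}\ge\frac1{2\mu T},\qquad S:=S_{t_0}\in\Big[\frac1{2\mu},\frac3{2\mu}\Big].$$

Let $\mathcal I=\{t:t_0<t<T\}$. In each round that meets $\mathcal I$, mark one largest step among those in $\mathcal I$. Let $\Gamma_r$ be the sum of the unmarked steps of round $r$ in $\mathcal I$, and let $\Gamma=\sum_r\Gamma_r$.

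**Step 2: drift.** For $t\in\mathcal I$ in round $r$, let $p_t$ be the sum of the earlier steps of that round in $\mathcal I$. By (25), $d_t\ge e^{-9}\zeta_\star p_t$.

The steps with $p_t<\Gamma_r/2$ sum to at most $\Gamma_r/2$ plus the marked step. Hence the remaining steps sum to at least $\Gamma_r/2$. Put $\varphi(u)=\delta_he^{-9}\zeta_\star u+h(e^{-9}\zeta_\star u)$. The function $u\varphi(u)$ is convex on $[0,\infty)$, so (25) and Jensen's inequality give

$$\bar x_T\ge e^{-6}\sum_{r=1}^R\frac{\Gamma_r}2\,\varphi\Big(\frac{\Gamma_r}2\Big)\ge e^{-6}\,\frac\Gamma2\,\varphi\Big(\frac\Gamma{2R}\Big)\ge c\Big(\frac{\delta_h\zeta_\star\Gamma^2}R+\frac{H\zeta_\star^2\Gamma^3}{R^2}\Big).$$

In the last step, $h$ is evaluated in its quadratic range, because $\Gamma\le3/(2\mu)$ and $R\ge H\zeta_\star/\mu^2$. Since $\nu^2\le2\zeta_\star^2$,

$$\mu\bar x_T^2\ge c\big((\mu\Gamma)^4\,\Psi+(\mu\Gamma)^6\,\Phi\big).\tag{26}$$

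**Step 3: noise.** The coordinate $\bar y_T$ is a centered Gaussian with $\lambda\,\mathbb E\bar y_T^2=\sigma^2v(\lambda)/M$, where

$$v(\lambda)=\lambda\sum_t\eta_t^2\prod_{i>t}(1-\eta_i\lambda)^2.$$

Choose $\lambda$ to attain $v^\star=\max_{[\mu,L]}v$. With probability at least $1/2$,

$$\tfrac\lambda2\bar y_T^2\ge\frac{\sigma^2v^\star}{5M}.\tag{27}$$

Put $U=\sum_{t\in\mathcal I}\eta_t^2$. Then $v^\star\ge v(\mu)\ge e^{-6}\mu U$, and $U\ge S^2/T$. This gives the term $\sigma^2/(\mu MKR)$ in both claims.

Under the hypothesis of (b), the unmarked steps make up at least half of the sum over each complete round in $\mathcal I$. At most one round is incomplete, so $\Gamma\ge(S-1/(4\mu))/2\ge1/(8\mu)$. Now (26) proves (b).

**Step 4: little noise forces much drift.** Fix $n$ as in (a). If $v^\star\ge e^{-6}n/(2\mu R)$, then the right side of (27) is at least $cnN$ and we are done. So assume the opposite inequality, and define

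$$W(\lambda)=\prod_{t\in\mathcal I}(1-\eta_t\lambda),\qquad\lambda_0=\frac{\mu R}n,\qquad\Lambda=(16\pi)^2\mu Rn.$$

Then $\mu\le\lambda_0\le\Lambda\le L$.

We have two upper bounds on $W$. First, $\mu\eta_{t_0}^2W(\lambda)^2\le v^\star$ shows that $|W|\le T$ on $[\mu,L]$. Second, $U\le n/(2\mu^2R)$, so $\lambda_0U\le S$. The inequality $\log|1-u|\le-u+u^2/2$ holds for all real $u$, and it gives

$$\log|W(\lambda)|\le-S\lambda+\frac{U\lambda^2}2\le-\frac\lambda{4\mu}\qquad(0\le\lambda\le\lambda_0).$$

Define $u_0\ge0$ by $\Lambda/(1+u_0^2)=\lambda_0$. Then $u_0\le\sqrt{\Lambda/\lambda_0}$, and

$$\int_{u_0}^\infty\frac{\Lambda\,du}{1+u^2}=\Lambda\arcsin\sqrt{\lambda_0/\Lambda}\ge\sqrt{\Lambda\lambda_0}.$$

Using the first bound for $u\le u_0$ and the second for $u\ge u_0$,

$$\int_0^\infty\log\Big|W\Big(\frac\Lambda{1+u^2}\Big)\Big|\,du\le16\pi n\log T-4\pi R\le-2\pi R.\tag{28}$$

We now evaluate the same integral factor by factor, as in Jensen's formula from complex analysis. Integration by parts gives the classical identity

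$$\int_0^\infty\log\big|1+b/u^2\big|\,du=\pi\sqrt{\max\{b,0\}}\qquad(b\in\mathbb R).$$

Subtracting the case $b=1$ from the case $b=1-z$, we obtain for $z\ge0$

$$\int_0^\infty\log\Big|1-\frac z{1+u^2}\Big|\,du=\pi\big(\sqrt{\max\{1-z,0\}}-1\big)\ge-\pi\min\{1,z\}.$$

Take $z=\eta_t\Lambda$. Each marked step contributes at least $-\pi$, and there are at most $R$ of them. The unmarked steps contribute at least $-\pi\Gamma\Lambda$ in total. So the integral in (28) is at least $-\pi(R+\Gamma\Lambda)$, and therefore

$$\Gamma\ge\frac R\Lambda=\frac1{256\pi^2\mu n}.$$

Substituting into (26) gives $\mu\bar x_T^2\ge c(\Psi/n^4+\Phi/n^6)$, which proves (a). ■
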